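# A Fixed-Price Approximation Scheme for Multicast QoS Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the cheapest multicast tree that reaches $K$ terminals within a given delay, in a directed network with $N$ nodes. Orda and Sprintson stated that the delay constraint can be met exactly at $(1+\varepsilon)i(i-1)K^{1/i}$ times the optimal cost. Their proof uses auxiliary layered graphs, the recursive greedy algorithm for directed Steiner trees, and a height-reduction lemma that is false in the form quoted.

We give a short proof of this ratio, without the factor $1+\varepsilon$, in polynomial time for every fixed $i\ge2$. Its core is a six-line procedure, analyzed by one induction on an optimal tree. We recover their running time only in part. Apart from the time needed to compute paths, our scheme meets their bound when $N\le K^{3i-4}$, and exceeds it by a factor of at most $O(N)$ otherwise. For fixed $i\ge3$, a faster variant always meets that bound, again apart from path computation. Its ratio is $i^2(i-1)K^{1/i}$, which is the ratio their argument supports once the lemma is corrected.

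**Keywords:** Multicast, Quality of Service, Directed Steiner Tree, Approximation Algorithms.

---

Real-time group communication needs trees that are both inexpensive and fast. Minimizing cost under an end-to-end delay constraint generalizes two NP-hard problems, Directed Steiner Tree and Restricted Shortest Path, so one looks for approximate solutions.

The standard tool is the recursive greedy method of Zelikovsky [20], Kortsarz and Peleg [17], and Charikar et al. [3]. Its analysis has three parts. A height-reduction lemma replaces the optimal tree by a shallow one. A density lemma compares each greedy choice with that shallow tree. A covering lemma adds up the choices. Orda and Sprintson [19] accommodate delays by reducing to this method through layered graphs, and they search for an estimate of the optimum that makes those graphs small. Chimani and Spoerhase [6], whose algorithm is the closest to ours, run the method directly on paths. They keep the three-part analysis and allow the delay constraint to be exceeded by a factor of $1+\varepsilon$. The layered reduction described recently by Chekuri and Jain [4] has the same slack when delays are large.

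The height-reduction lemma quoted in [19, Lemma 3] has the factor $K^{1/i}$, as originally claimed in [20]. This is known to be too small by a factor of order $i$ [2, 11, 16], and Appendix A gives a counterexample. With the corrected factor $iK^{1/i}$, the argument of [19] yields $(1+\varepsilon)i^2(i-1)K^{1/i}$. Likewise, the recent bound of Hajiaghayi and Yun [14] for the problem without delays is $O(i^3K^{1/i})$ in time $N^{i+O(1)}$. The ratio stated in [19] therefore needs a new argument.

Our procedure never looks for a tree of minimum density. It fixes a *price*, scans the candidate paths once, and keeps a path if the terminals found beyond it can pay for it. The cost of the result is then immediate. It remains to count the terminals left behind, and one induction does this in place of both the height-reduction lemma and the density lemma.

Several ingredients are borrowed. Rounding costs while keeping delays exact comes from [10, 15, 19], and passing a delay allowance down the recursion appears in [6, 19]. Thresholds are a familiar substitute for greedy choices [1], and our final summation is the usual one for set cover [7]. Cutting a tree at its deepest heavy point comes from height reduction [16, 20]. Separating the terminals that a recursive call found from those it missed is in the spirit of [5]. Binomial trade-offs between depth and load occur in [8, 12]. Our contribution is the one-pass recursion and its invariant, Lemma 3.

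Section 1 states the problem and the results. Section 2 prepares the candidate paths. Section 3 presents the basic scheme, and Section 4 derives the ratio stated in [19]. Section 5 concludes.

## 1 Model and Problem Formulation

### 1.1 Basic definitions

The network is a directed graph $G(V,E)$ with $N$ nodes and $M$ links. Each link $l$ has a nonnegative integer cost $c_l$ and a nonnegative integer delay $d_l$. We write $C(H)$ for the total cost of a set of links $H$, and $D(P)$ for the total delay of a path $P$. A single node is a path of cost and delay zero.

Trees are directed away from their roots. A node is *below* a link of a tree if its path from the root uses that link. A set of links $H$ *serves $S$ from $r$ within $d$* if it contains a path of delay at most $d$ from $r$ to each node of $S$.

### 1.2 Problem formulation

**Problem RST (Restricted Steiner Tree).** *The input is $G$, a source $s$, a set $X$ of $K\ge1$ terminals and a delay constraint $D$. Find a cheapest tree rooted at $s$ that serves $X$ from $s$ within $D$.*

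We assume that the instance is feasible and that all nodes are reachable from $s$. One run of Dijkstra's algorithm checks the first condition and lets us enforce the second. We denote the optimal cost by $OPT$, and fix an optimal tree $T^*$ whose leaves are terminals.

It suffices to find a cheap *set of links* that serves $X$ from $s$ within $D$. A minimum-delay tree inside that set is feasible and costs no more.

Running times count arithmetic operations, and their constants may depend on $i$.

### 1.3 Related problems

We use one external result, for the case of a single terminal.

**Fact (Lorenz and Raz [18]).** *If some path from $s$ to $t$ has delay at most $D$, then such a path, of cost at most twice the minimum, can be found in $O(MN\log\log N)$ time.*

### 1.4 Our results

Let $i\ge2$ be a fixed integer and let $0<\varepsilon\le1$. None of the schemes below violates the delay constraint.

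| Scheme | Approximation ratio | Complexity, apart from computing paths |
|---|---|---|
| [19, Theorem 6], as stated | $(1+\varepsilon)i(i-1)K^{1/i}$ | $O\big((\log\log N+\log\frac1\varepsilon)(\frac{4N}{\varepsilon})^{i-1}K^{3i-2}\big)$ |
| Theorem 1 | $(1+\varepsilon)i^2(i!\,K)^{1/i}$ | $O\big(N^{i-1}K(\frac1\varepsilon\log 2K)^{i+1}\big)$ |
| Corollary 1 ($i\ge3$) | $i^2(i-1)K^{1/i}$ | $O(N^{i-1}K\log^{i+1}2K)$ |
| Theorem 2 | $i(i-1)K^{1/i}$ | $O(N^{i}K\log^{i+2}2K)$ |

Computing paths takes us an additional $O(MN^2\varepsilon^{-2}\log 2K)$ time, with $\varepsilon$ constant in the last two rows. For $i\ge5$, the bound in the first row absorbs this term. Some such term is unavoidable for $i=2$, where that bound can be smaller than the input.

Theorem 2 proves the stated ratio for all $N$ and $K$. Its complexity in the table is within the stated bound when $N\le K^{3i-4}$. It is always within $O((KN/\varepsilon)^i)$, the bound given in [19, Section 5.2] for the size of the layered graph, a size that the time analysis there does not count. **When $N>K^{3i-4}$, we do not prove the stated ratio and the stated running time simultaneously.**

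## 2 Preliminaries: Candidate Paths

Apply the Fact to every terminal, and let $B$ be the largest cost of the resulting paths. The union of these paths is feasible, and $T^*$ contains a feasible path to each terminal. Hence

$$B/2\le OPT\le KB.$$

If $B=0$, the union is optimal, so we assume $B>0$.

Set $\alpha=1+\varepsilon/4$, so that $\alpha^3\le1+\varepsilon$, and set $\lambda_0=B/(2K)\le OPT/K$. Let $\Lambda$ consist of $\lambda_0,\alpha\lambda_0,\alpha^2\lambda_0,\dots$, up to and including the first value that exceeds $KB$. Then $|\Lambda|=O(\varepsilon^{-1}\log 2K)$. The members of $\Lambda$ will be used both as path budgets and as prices.

**Lemma 1.** *In $O(MN^2|\Lambda|/\varepsilon)$ time one can compute paths $P(u,v,\beta)$ from $u$ to $v$, for $u,v\in V$ and $\beta\in\Lambda$, some of which may be undefined, such that:*

1. *every defined $P(u,v,\beta)$ costs at most $\alpha\beta$;*
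2. *if $Q$ is a simple path from $u$ to $v$ with $C(Q)\le\beta$, then $P(u,v,\beta)$ is defined and has delay at most $D(Q)$.*

*Proof.* Let $\Delta=(\alpha-1)\beta/N$, and give each link the positive integer weight $w_l=\lfloor c_l/\Delta\rfloor+1$. Then

$$c_l\le\Delta w_l\le c_l+\Delta. \tag{1}$$

Let $P(u,v,\beta)$ be a path of least delay among those of weight at most $\alpha\beta/\Delta=O(N/\varepsilon)$. By (1), it costs at most $\alpha\beta$. Also by (1), $Q$ has weight at most $(\beta+N\Delta)/\Delta=\alpha\beta/\Delta$, so it is one of the competing paths. For given $u$ and $\beta$, dynamic programming over pairs (node, weight) finds the paths to all $v$ in $O(MN/\varepsilon)$ time. ∎

This bound also covers the computation of $B$, since $K\log\log N=O(N\log2K)$.

## 3 First Approximation Scheme: one pass at each price

### 3.1 Procedure COVER

Fix a price $\lambda\in\Lambda$. Procedure COVER, shown in Fig. 1, tries each candidate path from its root and recurses from the end of that path. It keeps the path if a payment of about $\lambda$ from each newly served terminal covers the path's budget.

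> **Procedure COVER**$(j,r,d,Y)$
>
> **input:** a level $j\ge0$, a root $r$, a delay allowance $d\ge0$, terminals $Y\subseteq X$
>
> **output:** a set of links $H$ and a set of terminals $S\subseteq Y$
>
> 1. **if** $j=0$ **then return** $(\emptyset,\,Y\cap\{r\})$
> 2. $H\leftarrow\emptyset$; $S\leftarrow\emptyset$
> 3. **for** each $v\in V$ (only $v\in X$ if $j=1$) and each $\beta\in\Lambda$ such that $P=P(r,v,\beta)$ is defined and $D(P)\le d$ **do**
> 4. &emsp; $(H',S')\leftarrow\text{COVER}(j-1,\;v,\;d-D(P),\;Y\setminus S)$
> 5. &emsp; **if** $\beta\le\alpha\lambda|S'|$ **then** $H\leftarrow H\cup P\cup H'$; $S\leftarrow S\cup S'$
> 6. **return** $(H,S)$

*Figure 1: Procedure COVER at price $\lambda$. The loop may run in any order.*

**Lemma 2.** *If COVER$(j,r,d,Y)$ returns $(H,S)$, then $H$ serves $S$ from $r$ within $d$, and $C(H)\le\alpha^2j\lambda|S|$.*

*Proof.* We use induction on $j$, the case $j=0$ being clear. In an iteration that passes the test of line 5, $P\cup H'$ serves $S'$ from $r$ within $d$. Moreover, $C(P)\le\alpha\beta\le\alpha^2\lambda|S'|$ and $C(H')\le\alpha^2(j-1)\lambda|S'|$. The sets $S'$ of these iterations partition $S$. ∎

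### 3.2 The terminals left behind

The next lemma says that a cheap tree cannot contain many unserved terminals. The label $h_l$ is the number of times that link $l$ may still be charged.

**Lemma 3.** *Let COVER$(j,r,d,Y)$ return $(H,S)$. Let $T$ be a subtree of $T^*$ rooted at $r$, in which all paths from $r$ have delay at most $d$. Let $Z\subseteq Y\setminus S$ be a set of nodes of $T$. Suppose that the links of $T$ carry integer labels $h_l\ge0$ such that*

1. *labels never decrease along a path from $r$;*
2. *fewer than $\binom{h_l+j}{j}$ nodes of $Z$ are below each link $l$.*

*Then $\lambda|Z|\le\sum_{l\in T}h_lc_l$.*

*Proof.* We use induction on $j$ and, for fixed $j$, on $|Z|$. If $j=0$, condition 2 gives $Z\subseteq\{r\}$, while $r\notin Y\setminus S$ by line 1. Thus $Z$ is empty. We may therefore assume that $j\ge1$ and $Z\ne\emptyset$.

Call a link $l$ *heavy* if at least $\binom{h_l+j-1}{j-1}$ nodes of $Z$ are below it. Let $v$ be the head of a deepest heavy link $f$, or let $v=r$ if no link is heavy. Let $Q$ be the path from $r$ to $v$ in $T$, let $T_v$ be the subtree at $v$, and let $Z_v$ be the part of $Z$ in $T_v$. Then $Z_v$ is nonempty and $T_v$ has no heavy link. For $j=1$ this forces $Z_v=\{v\}$, so $v\in X$.

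*The terminals in $T_v$.* Let $\beta$ be the least member of $\Lambda$ with $\beta\ge C(Q)$. It exists because $C(Q)\le OPT\le KB$. By Lemma 1, the loop made a recursive call for the pair $(v,\beta)$. The allowance of that call was at least $d-D(Q)$, and its terminal set contained $Y\setminus S\supseteq Z_v$. Let $S'$ be the set it returned. Since $T_v$ has no heavy link, the lemma for $j-1$ applies to $T_v$ and $Z_v\setminus S'$, and gives

$$\lambda|Z_v\setminus S'|\le\sum_{l\in T_v}h_lc_l. \tag{2}$$

We also have

$$\lambda|Z_v\cap S'|\le C(Q). \tag{3}$$

Indeed, if $Z_v\cap S'$ is nonempty, then $S'$ was not added to $S$, so $\beta>\alpha\lambda|S'|>\lambda_0$. The minimality of $\beta$ then gives $\beta<\alpha C(Q)$, and hence $\lambda|S'|<C(Q)$.

If $v=r$, then $Z_v=Z$ and $C(Q)=0$, so (2) and (3) finish the proof.

*The other terminals.* Suppose that $v\ne r$. Delete all of $T_v$ except $v$, remove $Z_v$ from $Z$, and lower each label on $Q$ by one. These labels were positive, by condition 2 and because $Z_v\neq\emptyset$. Condition 1 still holds, since $Q$ starts at the root.

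Each link $l$ of $Q$ had $h_l\le h_f$, so it has lost $|Z_v|\ge\binom{h_l+j-1}{j-1}$ nodes of $Z$. The number left below it is therefore less than

$$\binom{h_l+j}{j}-\binom{h_l+j-1}{j-1}=\binom{(h_l-1)+j}{j}.$$

The other remaining links are unaffected, so condition 2 holds as well. Induction on $|Z|$ gives, in terms of the original labels,

$$\lambda|Z\setminus Z_v|\le\sum_{l\in T\setminus T_v}h_lc_l-C(Q). \tag{4}$$

Adding (2), (3) and (4) proves the lemma. ∎

### 3.3 Approximation Scheme

The scheme, shown in Fig. 2, raises the price until every terminal is served.

> **Algorithm PRICE**$(G,s,X,D,i,\varepsilon)$
>
> 1. Compute $B$, $\Lambda$ and the paths of Lemma 1; $F\leftarrow\emptyset$; $Y\leftarrow X$
> 2. **for** each $\lambda\in\Lambda$, in increasing order, **do**
> 3. &emsp; $(H,S)\leftarrow\text{COVER}(i,s,D,Y)$; $F\leftarrow F\cup H$; $Y\leftarrow Y\setminus S$
> 4. **return** a minimum-delay tree from $s$ to $X$ in $F$

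*Figure 2: Algorithm PRICE.*

**Theorem 1.** *For every fixed integer $i\ge2$ and every $0<\varepsilon\le1$, Algorithm PRICE returns a solution to Problem RST of cost at most $(1+\varepsilon)i^2(i!\,K)^{1/i}OPT$, in time*

$$O\big(N^{i-1}K(\varepsilon^{-1}\log 2K)^{i+1}+MN^2\varepsilon^{-2}\log2K\big).$$

*Proof.* Suppose that $k\ge1$ terminals remain after the round with price $\lambda$. Let $h$ be the least nonnegative integer with $\binom{h+i}{i}>k$. Then $1\le h\le k$ and $k\ge\binom{h-1+i}{i}\ge h^i/i!$. Lemma 3, applied to $T^*$ with all labels equal to $h$, gives

$$\lambda\le\frac hk\,OPT\le(i!)^{1/i}\,k^{1/i-1}\,OPT. \tag{5}$$

In particular, $\lambda\le OPT$. The last price exceeds $OPT$, so every terminal is eventually served. By Lemma 2, the output meets the delay constraint.

Number the terminals $1,\dots,K$ in the reverse of the order in which they are served, and let $\lambda(k)$ be the price at which terminal $k$ is served. Either $\lambda(k)=\lambda_0\le OPT/K$, or at least $k$ terminals remained after the round with price $\lambda(k)/\alpha$. The right side of (5) decreases with $k$, so in both cases

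$$\lambda(k)\le\alpha\,(i!)^{1/i}k^{1/i-1}OPT.$$

Using Lemma 2 and $\sum_{k=1}^K k^{1/i-1}\le iK^{1/i}$, we obtain

$$C(F)\le\alpha^2i\sum_{k=1}^K\lambda(k)\le\alpha^3i^2(i!\,K)^{1/i}OPT.$$

For the running time, store $Y$ as a bit array and $H$ as a list of at most $j|S|$ path names. A call at level 1 takes $O(K|\Lambda|)$ time. A call at a higher level has at most $N|\Lambda|$ iterations, each consisting of one recursive call and $O(K)$ other operations. The $|\Lambda|$ rounds thus take $O(N^{i-1}K|\Lambda|^{i+1})$ time. The bound of Lemma 1 covers the rest. ∎

**Corollary 1.** *For every fixed integer $i\ge3$, a solution of cost at most $i^2(i-1)K^{1/i}OPT$ can be found in $O(N^{i-1}K\log^{i+1}2K+MN^2\log2K)$ time.*

*Proof.* Take $\varepsilon=1/10$. We need $1.1\,(i!)^{1/i}\le i-1$. For $i=3$ this reads $7.986\le8$ after cubing. For $i\ge4$ it follows from $(i!)^{1/i}\le(i+1)/2$. ∎

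## 4 Second Approximation Scheme: the ratio $i(i-1)K^{1/i}$

One more level of recursion lowers the exponent of $K$, which outweighs the larger coefficient once $K$ exceeds a constant. Below that constant we use the Dreyfus–Wagner recurrence [9] with rounded costs. Related treatments of few terminals appear in [13] and [19, Note 2].

### 4.1 Few terminals

**Lemma 4.** *Given $B$, a solution of cost at most $2\,OPT$ can be found in $O(3^KK^2N^3)$ time.*

*Proof.* Define the weights $w_l$ as in Lemma 1, now with $\Delta=B/(2N)$. By (1), $T^*$ has weight at most $OPT/\Delta+N\le W$, where $W=(2K+1)N$. For $v\in V$, nonempty $S\subseteq X$ and integers $0\le w\le W$, let $\delta(v,S,w)$ be the least of the following values, or $\infty$ if there is none:

- $0$, if $S=\{v\}$;
- $d_l+\delta(u,S,w-w_l)$, for a link $l=(v,u)$ with $w_l\le w$;
- $\max\{\delta(v,S',w'),\,\delta(v,S\setminus S',w-w')\}$, for $\emptyset\ne S'\subsetneq S$ and $0\le w'\le w$.

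In order of increasing $|S|$ and then $w$, the table is filled in $O(2^KMW+3^KNW^2)$ time.

A finite entry unfolds into a set of links of weight at most $w$ that serves $S$ from $v$ within $\delta(v,S,w)$. Conversely, suppose that a tree of weight at most $w$, with root $v$ and all leaves in $S$, serves $S$ within $d$. Then $\delta(v,S,w)\le d$, by induction on the number of links plus $|S|$. Use the first rule if $S=\{v\}$, and the second if $v\notin S$ and $v$ has one child. Otherwise use the third, separating one branch at $v$ from the rest.

Take the least $w$ with $\delta(s,X,w)\le D$. It is at most the weight of $T^*$. By (1), the corresponding links cost at most $\Delta w\le OPT+B/2\le2\,OPT$. ∎

### 4.2 Approximation Scheme

**Theorem 2.** *For every fixed integer $i\ge2$, a solution to Problem RST of cost at most $i(i-1)K^{1/i}OPT$ can be found in $O(N^iK\log^{i+2}2K+MN^2\log2K)$ time.*

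*Proof.* Let

$$K_0=\left(\frac{2(i+1)^3}{i(i-1)}\right)^{i(i+1)}.$$

If $K\ge K_0$, run Algorithm PRICE with $i+1$ levels and $\varepsilon=1$. By Theorem 1, it takes the claimed time, and its ratio is at most

$$2(i+1)^3K^{1/(i+1)}=\frac{2(i+1)^3}{K^{1/(i(i+1))}}\,K^{1/i}\le i(i-1)K^{1/i}.$$

If $K<K_0$, use Lemma 4. Its ratio is $2\le i(i-1)K^{1/i}$. Since $K_0$ depends only on $i$, it takes $O(N^3)=O(MN^2)$ time. ∎

**Note.** The constant hidden in Theorem 2 grows very rapidly with $i$. The theorem is a statement about fixed $i$, and it does not give ratio $O(\log^2K)$ in quasi-polynomial time.

## 5 Discussion

The analysis rests on one observation. An unserved terminal of the optimal tree was either found by a recursive call that was then discarded, or missed by that call. The price test bounds the first kind, and induction bounds the second. Delays affect only the choice of candidate paths and the allowance passed down. Setting them to zero gives an equally short proof of the $O(i^3K^{1/i})$ ratio for Directed Steiner Tree.

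Appendix A refutes a lemma used in [19], and not the main theorem of that paper. We leave open whether, for every fixed $i$, the ratio $(1+\varepsilon)i(i-1)K^{1/i}$ can be attained in the running time stated there when $K$ is much smaller than $N$.

## Appendix A: A counterexample to the quoted height reduction

No proof above depends on this appendix. Lemma 3 of [19] asserts that, for $1\le i\le\log K$, a tree in the transitive closure that spans $K$ terminals can be replaced by one of depth at most $i$ that costs at most $K^{1/i}$ times as much.

Consider a directed path $0,1,\dots,m-1$ with unit costs. Let $g_j(m)$ be the least cost of a spanning tree of its transitive closure with root $0$ and depth at most $j$. We claim that, for all integers $h\ge0$,

$$g_j(m)\ge hm-\binom{h+j}{j+1}.$$

The claim is clear if $h=0$ or $m=1$. It is also clear if $j=0$ and $m>1$, when no such tree exists.

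Otherwise, let $p$ be the last child of the root in an optimal tree. Any node after $p$ whose parent precedes $p$ can be reattached to $p$ without increasing cost or depth. Hence $g_j(m)\ge g_j(p)+p+g_{j-1}(m-p)$. By induction on $m$, with $h-1$ in the first term and $h$ in the last,

$$g_j(m)\ge(h-1)p-\binom{h+j-1}{j+1}+p+h(m-p)-\binom{h+j-1}{j}=hm-\binom{h+j}{j+1}.$$

Now take $m=65$, with all $K=64$ nodes other than the root as terminals, and take $j=3$ and $h=6$. The path costs $64$, whereas $g_3(65)\ge390-126=264>256=64^{1/3}\cdot64$.
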